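# Sharp Approximation Thresholds for Designing Fast Absorbing Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the expected absorption time of a Markov chain under interval and equivalence constraints is known to be a convex problem when the chain is reversible with respect to a given distribution $\pi$ and starts from $\pi$. We determine the price of relaxing these assumptions. Suppose that the density of the initial distribution with respect to $\pi$ varies by a factor $\kappa$, and that the chains satisfy a sector condition of angle $\varphi$, where $\varphi=0$ means reversibility. Unless P = NP, the threshold for polynomial-time approximation is exactly
$$\frac{(1+\sqrt\kappa)^2}{4(1-\sin\varphi)(\sqrt\kappa+\sin\varphi)}.$$
We also treat $\pi$-reversible chains whose starting state is unknown. The threshold is $(p+1)^2/(4p)$ for the $L^p(\pi)$ norm of the mean absorption times, for rational $p\ge1$. For the worst starting state of a symmetric chain on $n$ transient states it is $(\frac14+o(1))\ln n$. In each case a convex program attains the threshold up to a factor $1+\varepsilon$.

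## Introduction

A randomized search procedure that stops at a solution is an absorbing Markov chain, and its expected runtime is the absorption time of that chain. Ermon, Gomes, Sabharwal, and Selman (2014) posed the problem of choosing transition probabilities, subject to intervals and equalities, so as to minimize this time. Their main theorem states that the problem is convex, and hence efficiently solvable, if the chain is reversible with respect to a fixed distribution $\pi$ and the initial distribution is that same $\pi$. Both hypotheses are restrictive. For instance, a Metropolis chain is reversible for a Boltzmann distribution, but it is usually started from the uniform one. This raises a question: *How well can a chain be designed when these hypotheses fail?*

Related positive results also rely on reversibility and on a symmetric objective. They cover the mixing rate (Boyd, Diaconis, and Xiao 2004), effective resistance (Ghosh, Boyd, and Saberi 2008), the Kemeny constant (Patel, Agharkar, and Bullo 2015; Durastante, Gnazzo, and Meini 2025), and symmetrically weighted passage times (Franssen, Zocca, and Heidergott 2024). On the negative side, reachability questions for general chains with tied transition probabilities are NP-hard (Chonev 2017), and for parametric chains they are complete for the existential theory of the reals (Junges et al. 2021). Approximation algorithms are known for the different problem of reducing hitting times by inserting edges (Adriaens, Wang, and Gionis 2023). To our knowledge, no approximation threshold was known for the problem of Ermon et al. outside its convex case.

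We obtain three such thresholds, each with an algorithm (Theorem 1) and a matching NP-hardness result (Theorem 2).

| Chains | Objective | Threshold |
|---|---|---|
| sector angle $\varphi$ | given start, with mismatch $\kappa$ | $R(\kappa,\varphi)=\dfrac{(1+\sqrt\kappa)^2}{4(1-\sin\varphi)(\sqrt\kappa+\sin\varphi)}$ |
| $\pi$-reversible | $L^p(\pi)$ norm over starting states | $C_p=\dfrac{(p+1)^2}{4p}$ |
| symmetric | worst starting state | $(\frac14+o(1))\ln n$ |

The theorem of Ermon et al. is the case $R(1,0)=C_1=1$, and every other choice of parameters has a threshold above 1. For comparison, running their program and ignoring the true initial distribution guarantees a factor $\kappa$ for reversible chains. The threshold $R(\kappa,0)$ equals $9/8$ at $\kappa=4$ and grows like $\sqrt\kappa/4$. For the worst starting state, the usual spectral estimate gives a factor $1+\frac12\ln n$. We halve its leading constant and show that it cannot be lowered further.

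The algorithms minimize convex surrogates of the objective. The lower bounds all come from one reduction, which turns any slowdown caused by merging states into a hardness factor. We close with consequences for local search.

## Markov Chains and Absorption Times

We consider finite chains with some sink states, which are never left, and a set $\mathcal T$ of $n$ other states. We write $P_{ij}$ for the probability of moving from $i$ to $j$, which transposes the convention of Ermon et al., and $Q$ for the submatrix on $\mathcal T$. The chain is **absorbing** if a sink can be reached from every state, or equivalently if $I-Q$ is invertible. In that case $(I-Q)^{-1}=\sum_kQ^k$ is entrywise nonnegative, and $u=(I-Q)^{-1}\mathbf 1$ is the vector of mean absorption times.

Fix a probability vector $\pi>0$ on $\mathcal T$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Our objectives are
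$$f(P,\mu)=\mu^Tu\qquad\text{and}\qquad f_p(P)=\|u\|_p\quad(1\le p\le\infty),$$
where $\mu$ is an initial distribution. Both are $+\infty$ if $P$ is not absorbing. Thus $f_1(P)=f(P,\pi)$, and $f_\infty(P)$ is the expected absorption time from the worst starting state.

Let $\Pi=\operatorname{diag}(\pi)$ and
$$L=\Pi(I-Q),\qquad S=\tfrac12(L+L^T).$$
These matrices are affine in $P$ and have nonpositive off-diagonal entries. For absorbing $P$ we have $Lu=\pi$.

**Definition 1.** *The **mismatch** of a distribution $\mu>0$ is $\kappa=\max_i(\mu_i/\pi_i)/\min_i(\mu_i/\pi_i)$.*

**Definition 2.** *Let $0\le\varphi<90^\circ$. A real matrix $L$ is **$\varphi$-sectorial** if its symmetric part is positive definite and*
$$|\operatorname{Im}z^*Lz|\le\tan\varphi\,\operatorname{Re}z^*Lz\quad\text{for all complex }z.$$
*We write $\mathbb S_{\pi,\varphi}$ for the set of chains for which $\Pi(I-Q)$ is $\varphi$-sectorial.*

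This is the usual sector condition for irreversible chains; see Gaudillière and Landim (2014). The set $\mathbb S_{\pi,\varphi}$ is convex by the triangle inequality, and its members are absorbing. Conversely, the identity
$$x^TSx=\tfrac12\sum_{i\ne j}\pi_iQ_{ij}(x_i-x_j)^2+\tfrac12\sum_i(L\mathbf 1+L^T\mathbf 1)_i\,x_i^2\tag{1}$$
shows that $S\succ0$ for every absorbing chain with $\pi^TQ\le\pi^T$. Every such chain therefore lies in some $\mathbb S_{\pi,\varphi}$. In particular, $\mathbb S_{\pi,0}$ is the class of absorbing chains with $\pi_iQ_{ij}=\pi_jQ_{ji}$ studied by Ermon et al. When $\pi$ is uniform we call these chains symmetric.

With $s=\sin\varphi$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the first threshold satisfies
$$\frac1{R(\kappa,\varphi)}=(1-\theta)(1-s)(1+\theta+s-\theta s)=1-(\theta+s-\theta s)^2.\tag{2}$$
Hence $R$ is continuous and increasing in each argument. We complete the definition of $C_p$ by setting
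$$C_\infty=\frac{\ell+1}4+\ln(2\ell+3),\qquad \ell=\ln\frac1{\pi_{\min}}.$$

## Optimizing Absorption Time

**Definition 3** (after Ermon et al. 2014). *An instance of the design problem specifies interval constraints $P_{ij}\in I_{ij}$, with closed intervals, and equivalence constraints $P_{ij}=P_{i'j'}$. The transition matrices satisfying them form the feasible polytope $\mathcal F$. The task is to minimize $f(\cdot,\mu)$ or $f_p$ over $\mathcal F$.*

All data are rational. In computational statements, $p$ is a fixed rational number or $\infty$. Our algorithms allow any further linear constraints, such as detailed balance.

### Convex surrogates

We begin with a given initial distribution $\mu>0$ of mismatch $\kappa$. For chains with $S\succ0$, put
$$t=\Big(\max_i\frac{\mu_i}{\pi_i}\cdot\min_i\frac{\mu_i}{\pi_i}\Big)^{1/4},\qquad \nu=\frac{\mu/t+t\pi}2,$$
$$g(P)=\nu^TS^{-1}\nu=\max_w\,(2\nu^Tw-w^TSw).$$
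The function $g$ is convex, being a maximum of affine functions.

For $\mu=\pi$, the next lemma is a known comparison between a chain and its additive reversibilization (Doyle 1994; Huang and Mao 2018; see Mathias 1992 for the matrix inequality). For $\mu\ne\pi$, we obtain the sharp constant by combining the sector condition with the entrywise nonnegativity of $L^{-1}$.

**Lemma 1.** *If $S\succ0$, then $f(P,\mu)\le g(P)$. If $P\in\mathbb S_{\pi,\varphi}$, then also $g(P)\le R(\kappa,\varphi)f(P,\mu)$.*

*Proof.* Let $G=L^{-1}$, $a=tG\pi$ and $b=G^T\mu/t$. Then $f=b^TLa$ and $2\nu=La+L^Tb$. For $w=(a+b)/2$, expanding gives
$$2\nu^Tw-w^TSw=f+\tfrac14(a-b)^TS(a-b)\ge f.$$
This proves the first claim.

For the second, write $L=S^{1/2}(I+\Omega)S^{1/2}$ with $\Omega$ skew-symmetric. The sector condition says that $\|\Omega\|\le\tan\varphi$. The symmetric part of $(I+\Omega)^{-1}$ is $(I-\Omega^2)^{-1}\succeq\cos^2\varphi\,I$, so
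$$X:=\nu^TG\nu\ge\cos^2\varphi\cdot g(P).\tag{3}$$
The matrix $G$ is also $\varphi$-sectorial, because $z^*Gz$ is the complex conjugate of $(Gz)^*L(Gz)$. Factoring $G$ in the same way gives, for real $x$ and $y$,
$$|x^T(G-G^T)y|\le2\tan\varphi\,\sqrt{x^TGx\cdot y^TGy}.\tag{4}$$

The entrywise ratio of $\mu/t$ to $t\pi$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Hence $\mu/t=\nu+\theta d$ and $t\pi=\nu-\theta d$ for some vector $d$ with $|d|\le\nu$ entrywise. Put
$$Y=d^T(G-G^T)\nu/X,\qquad \zeta=(d^TGd/X)^{1/2}.$$
Then
$$f/X=1+\theta Y-\theta^2\zeta^2.$$
We have two lower bounds on $Y$. Inequality (4) gives $Y\ge-2\zeta\tan\varphi$. Since $G$ and $\nu\pm d$ are nonnegative, $(\nu+d)^TG(\nu-d)\ge0$, which gives $Y\ge\zeta^2-1$.

The two bounds agree at $\zeta_0=(1-s)/\cos\varphi$. If $\zeta\le\zeta_0$, the first yields
$$f/X\ge1-2\theta\zeta_0\tan\varphi-\theta^2\zeta_0^2=(1-\theta)(1+\theta\zeta_0^2).$$
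If $\zeta\ge\zeta_0$, the second yields
$$f/X\ge(1-\theta)(1+\theta\zeta^2)\ge(1-\theta)(1+\theta\zeta_0^2).$$
By (2), $\cos^2\varphi\,(1-\theta)(1+\theta\zeta_0^2)=1/R(\kappa,\varphi)$. Combining this with (3) completes the proof. □

For an unknown starting state and $P\in\mathbb S_{\pi,0}$, we use
$$g_p(P)=\inf\{\|v\|_p:\ v>0,\ L\succeq\Pi\operatorname{diag}(v)^{-1}\}.$$
The constraint says that $x^TLx\ge\sum_i\pi_ix_i^2/v_i$ for all $x$. It is jointly convex in $(P,v)$, so $g_p$ is convex. The diagonal entries force $v\ge\mathbf 1$, so the infimum is attained.

The next lemma is a discrete counterpart of estimates for the torsion function of a Euclidean domain. The Hardy inequality and the power test function in its proof follow Brasco and Ruffini (2017). For bounds on the maximum in that setting, see van den Berg and Carroll (2009) and Vogt (2019).

**Lemma 2.** *For $P\in\mathbb S_{\pi,0}$ and $1\le p\le\infty$, we have $g_p(P)\le f_p(P)\le C_p\,g_p(P)$.*

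*Proof.* Put $c_{ij}=\pi_iQ_{ij}$. Since $L$ is symmetric,
$$x^TLy=\sum_{i<j}c_{ij}(x_i-x_j)(y_i-y_j)+\sum_i(L\mathbf 1)_ix_iy_i,\tag{5}$$
and all coefficients are nonnegative. Using $Lu=\pi$, we obtain
$$x^TLx-\sum_i\frac{\pi_ix_i^2}{u_i}=\sum_{i<j}c_{ij}u_iu_j\Big(\frac{x_i}{u_i}-\frac{x_j}{u_j}\Big)^2\ge0.$$
Thus $v=u$ is admissible, and $g_p\le f_p$.

Now let $v$ be any admissible vector. Let $\psi$ be continuously differentiable on $[0,\infty)$ with $\psi(0)=0$, and let $\Psi(y)=\int_0^y(\psi')^2$. Cauchy–Schwarz gives the Stroock–Varopoulos inequality
$$(\psi(x)-\psi(y))^2\le(x-y)(\Psi(x)-\Psi(y)).$$
Applying it to each term of (5) gives
$$\sum_i\frac{\pi_i\psi(u_i)^2}{v_i}\le\psi(u)^TL\psi(u)\le\Psi(u)^TLu=\sum_i\pi_i\Psi(u_i).\tag{6}$$

For $p<\infty$, take $\psi(y)=y^{(p+1)/2}$, so that $\Psi(y)=C_py^p$. By Hölder's inequality and (6),
$$\|u\|_p^{p+1}\le\|v\|_p\sum_i\frac{\pi_iu_i^{p+1}}{v_i}\le C_p\|v\|_p\|u\|_p^p,$$
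which is the claim.

For $p=\infty$, let $T=\|v\|_\infty$ and take $\psi(y)=e^{ay/T}-1$ with $0<a<2$. Then $\Psi=\frac a{2T}(\psi^2+2\psi)$. For $w=\psi(u)$, inequality (6) gives
$$\|w\|_2^2\le\tfrac a2\big(\|w\|_2^2+2\|w\|_2\big),$$
so $\|w\|_2\le2a/(2-a)$. Since $w_i\le e^{\ell/2}\|w\|_2$, it follows that $e^{au_i/T}\le e^{\ell/2}(2+a)/(2-a)$. The choice $a=2(\ell+1)/(\ell+2)$ gives
$$\frac{u_i}T\le\frac{\ell+2}{2(\ell+1)}\Big(\frac\ell2+\ln(2\ell+3)\Big)\le C_\infty.\qquad\square$$

### Optimization algorithm

The surrogates are unbounded near the boundary of their domains, so we minimize a penalized version. We use the following standard consequence of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988, Chapter 4). Let a convex function on a nonempty rational polytope be bounded in absolute value by a known number $B$, and computable to any requested number of bits in polynomial time. Then a rational point of the polytope with value within $\varepsilon$ of the infimum can be found in time polynomial in the input size, $\log B$ and $\log(1/\varepsilon)$.

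When the objective is $f_p$, we include detailed balance among the constraints defining $\mathcal F$. Linear programming finds a rational point $P_0$ in the relative interior of $\mathcal F$. This chain has maximal support, so it is absorbing whenever some feasible chain is. We assume that this is the case.

**Lemma 3.** *In time polynomial in the input size and $\log(1/\varepsilon)$, one can find $P_1\in\mathcal F$ with the following property. If some $P\in\mathcal F$ has $S(P)\succ0$ and $g(P)\le f_\infty(P_0)$, then $S(P_1)\succ0$ and $g(P_1)\le(1+\varepsilon)g(P)$. The same holds with $g_p$ in place of $g$.*

*Proof.* Let $0<\varepsilon<1$ and $T=f_\infty(P_0)/\pi_{\min}$. We introduce an auxiliary variable $y$ as follows.

- For $g$, let $y\in[1,T]$, $c(y)=y$, $D(y)=\nu\nu^T/y$ and $\eta=\mu_{\min}\pi_{\min}/T$.
- For $g_p$, let $y\in[1,T]^n$, $c(y)=\|y\|_p$, $D(y)=\Pi\operatorname{diag}(y)^{-1}$ and $\eta=\pi_{\min}/T$.

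In both cases the surrogate is the least value of $c(y)$ over all $y>0$ with $S\succeq D(y)$. For $y$ in the box and $x\ge0$ we have $x^TD(y)x\ge\eta\|x\|^2$, where the first case uses $\nu_i^2\ge\mu_i\pi_i$.

Over the product of $\mathcal F$ and the box, minimize the convex function
$$c(y)+\frac{T+1}{\varepsilon\eta}\max\{0,\lambda_{\max}(D(y)-S(P))\}$$
to within $\varepsilon$. Call the result $(P_1,y_1)$.

Let $P$ be as in the statement, with surrogate value $\gamma$. Then $1\le\gamma\le\pi_{\min}T$, so an optimal $y$ for $P$ lies in the box. Consequently
$$c(y_1)\le(1+\varepsilon)\gamma,\qquad S(P_1)\succeq D(y_1)-\varepsilon\eta I.$$
The off-diagonal entries of $S(P_1)$ are nonpositive and those of $D(y_1)$ are nonnegative. Hence, for every real $x$,
$$x^TS(P_1)x\ge|x|^TS(P_1)|x|\ge(1-\varepsilon)|x|^TD(y_1)|x|\ge(1-\varepsilon)x^TD(y_1)x.$$
The third expression is positive for $x\ne0$, so $S(P_1)\succ0$. Also $S(P_1)\succeq D(y_1/(1-\varepsilon))$, so the surrogate at $P_1$ is at most $\gamma(1+\varepsilon)/(1-\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

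### Efficiently Designing Near-Optimal Chains

Call a function $\Phi$ **$c$-convex** if $\Phi(\sum_k\lambda_kP_k)\le c\sum_k\lambda_k\Phi(P_k)$ for all finite convex combinations.

**Theorem 1.** *Let $\pi>0$, and assume that $\mathcal F$ contains an absorbing chain, which in part (b) must be $\pi$-reversible. The chains $\hat P$ below can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(a) Let $\mu>0$ have mismatch $\kappa$. Then $f(\cdot,\mu)$ is $R(\kappa,\varphi)$-convex on $\mathbb S_{\pi,\varphi}$. There is $\hat P\in\mathcal F$ such that, for every $\varphi$ and every $P\in\mathcal F\cap\mathbb S_{\pi,\varphi}$,*
$$f(\hat P,\mu)\le(1+\varepsilon)R(\kappa,\varphi)\,f(P,\mu).$$

*(b) For $1\le p\le\infty$, the function $f_p$ is $C_p$-convex on $\mathbb S_{\pi,0}$. There is $\hat P\in\mathcal F\cap\mathbb S_{\pi,0}$ such that, for every $P\in\mathcal F\cap\mathbb S_{\pi,0}$,*
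$$f_p(\hat P)\le(1+\varepsilon)C_p\,f_p(P).$$

*Proof.* Lemmas 1 and 2 give $f\le g\le Rf$ and $f_p\le C_pg_p\le C_pf_p$. Since $g$ and $g_p$ are convex, the convexity statements follow.

Let $\hat P$ be the better of $P_0$ and $P_1$, comparing their objectives to relative accuracy $\varepsilon$. Consider a competitor $P$ in (a). If $g(P)>f(P_0,\mu)$, then $f(P_0,\mu)<Rf(P,\mu)$. Otherwise Lemma 3 applies, and
$$f(P_1,\mu)\le g(P_1)\le(1+\varepsilon)g(P)\le(1+\varepsilon)Rf(P,\mu).$$
In (b), if $g_p(P)>f_p(P_0)$, then $f_p(P_0)<f_p(P)$. Otherwise
$$f_p(P_1)\le C_pg_p(P_1)\le(1+\varepsilon)C_pf_p(P).$$
Rescaling $\varepsilon$ absorbs the error of the comparison. □

The algorithm in (a) does not need to know $\varphi$. Its output satisfies all the linear constraints, but it may have a larger angle than a given competitor. If $\mathcal F$ includes detailed balance, the output is reversible. If all absorbing chains of $\mathcal F$ lie in $\mathbb S_{\pi,\varphi}$, it approximates the optimum over the whole of $\mathcal F$.

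## Matching Lower Bounds

We now show that the factors of Theorem 1 cannot be improved. As in Roughgarden's (2006) work on network design for selfish routing, we combine an extremal example with an NP-hard decision. Here the decision is whether certain states can be kept apart.

### Gluing states

A **network** on $r$ sites consists of a rational $r\times r$ matrix $A$, a rational probability vector $m>0$ of masses, and a partition of the sites into blocks. We require $A$ to have nonpositive off-diagonal entries, nonnegative row and column sums, and positive definite symmetric part. Let $E$ be the incidence matrix of sites and blocks. The **split times** and **glued times** are
$$h=A^{-1}m,\qquad \bar h=E(E^TAE)^{-1}E^Tm.$$
Both inverses are nonnegative, since each matrix is a positive multiple of $I-Q$ for an absorbing chain. In particular, $h$ and $\bar h$ are positive.

We attach to the network one of two objectives:
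$$J(h)=\sum_iw_im_ih_i\quad\text{for rational weights }w>0,\qquad\text{or}\qquad J(h)=\|h\|_{L^p(m)}.$$
They correspond to $f(\cdot,\mu)$ and $f_p$, respectively. The **gap** of the network is $\Gamma=J(\bar h)/J(h)$. It is unchanged when $m$ is rescaled.

A *matching cut* of a connected graph is a matching whose removal disconnects the graph. Deciding whether one exists is NP-complete (Chvátal 1984).

**Lemma 4.** *Fix a rational $0<\varepsilon<1/4$. Given a network and a connected graph $H$ on $k\ge2$ vertices, one can construct an instance with uniform $\pi$, one sink, and $k\le n=O(rk^2/(\varepsilon m_{\min}))$, in time polynomial in the input size and $1/m_{\min}$. There is an efficiently approximable number $\tau>0$ such that:*

1. *If $H$ has a matching cut, some feasible chain has objective at most $\tau$.*
2. *Otherwise, every feasible chain has objective at least $(1-4\varepsilon)\Gamma\tau$.*

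*All equivalence constraints have the form $P_{ij}=P_{ji}$. If $A$ is $\varphi$-sectorial, every absorbing feasible chain lies in $\mathbb S_{\pi,\varphi}$. For the weighted objective, $\mu$ has mismatch $w_{\max}/w_{\min}$.*

*Proof.* **Switches.** Number the vertices of $H$ from $1$ to $k$. A switch between two states consists of copies $H_2,\dots,H_k$ of $H$ placed in series between them. Copy $H_j$ is entered at its vertex $1$ and left at its vertex $j$. The connecting edges, including the two at the ends, have fixed weight $1$. An edge $e$ inside a copy has variable weight $1-x_e$, where
$$0\le x_e\le1,\qquad\sum_{e\ni v}x_e\le1\quad\text{for each vertex }v.\tag{7}$$

The edges with $x_e>1/2$ form a matching. So if $H$ has no matching cut, the whole switch is connected through edges of weight at least $1/2$, for every $x$.

If $H$ has a matching cut, choose an inclusion-minimal one. Its removal leaves exactly two components, and so separates vertex $1$ from some vertex $j$. Let $x$ be its indicator in $H_j$ and zero elsewhere. The switch then falls into two connected pieces, one attached to each end.

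**The instance.** Put $W=rk^2$ and $M=\lceil(W+1)/(\varepsilon m_{\min})\rceil$. Replace site $i$ by a cluster of $\lceil Mm_i\rceil$ states, joined in a path by edges of weight $1$, and call one of them the root. Order the sites of each block, and join consecutive roots by a switch. The switches add at most $W$ states, so $M\le n\le(1+\varepsilon)M$.

Let $\Lambda(x)$ be the Laplacian of this weighted graph. Let $A_0$ be the matrix $A$ placed on the roots and padded with zeros. For an integer $K$ chosen below, and $Z=Kn+\max_iA_{ii}$, define
$$I-Q=\frac{A_0+K\Lambda(x)}Z.$$
Then $Q\ge0$, and its row and column sums are at most $1$. The remaining probability goes to the sink.

These chains form exactly the feasible set of an instance of Definition 3. On each variable edge we require $P_{ij}=P_{ji}\in[0,K/Z]$. At each switch state $v$ we require $P_{vv}\le1-K(\deg v-1)/Z$, which is the second condition of (7). All other entries are fixed.

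By (1), every absorbing feasible chain has $S\succ0$. Adding the positive semidefinite matrix $K\Lambda(x)$ preserves the sector inequality, which proves the claim about $\mathbb S_{\pi,\varphi}$. For the weighted objective, give weight $w_i$ to each state of cluster $i$ and weight $w_{\min}$ to each switch state. Divide by the total weight $w_{\rm tot}$ to obtain $\mu$.

**Contracting the components.** If $H$ has a matching cut, take the $x$ described above in every switch. The graph then has one component per site. Otherwise take any feasible $x$, and the graph has one component per block. In both cases each component contains a root and is connected through edges of weight at least $1/2$. In particular, $A_0+K\Lambda$ has positive definite symmetric part.

The nonzero eigenvalues of $\Lambda$ are at least $1/(2n^2)$. Indeed, a unit vector with sum zero on a component has two entries differing by at least $n^{-1/2}$, and we apply Cauchy–Schwarz along a path between them.

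Let $F$ be the incidence matrix of states and components, and put
$$G=F(F^TA_0F)^{-1}F^T.$$
Here $F^TA_0F$ is $A$ in the first case and $E^TAE$ in the second. We can therefore compute an integer $\beta\ge1$, of polynomial bit length, that bounds $\|A_0\|$ and $\|G\|$ in both cases.

The vector $y=u/Z$ solves $(A_0+K\Lambda)y=\mathbf 1$. Write $y=y_0+y_1$, with $y_0\in\ker\Lambda=\operatorname{range}F$ and $y_1\perp\ker\Lambda$. Since $G\Lambda=0$ and $GA_0y_0=y_0$, the error $e=y-G\mathbf 1$ satisfies
$$e=(I-GA_0)y_1,\qquad K\Lambda y_1=(I-A_0G)\mathbf 1-A_0e.$$
Hence
$$\|e\|\le\frac{4n^2\beta^2}K\big(2\beta^2\sqrt n+\beta\|e\|\big).$$
For $K\ge8n^2\beta^3$ this gives $\|e\|\le16n^{5/2}\beta^4/K$. Choose such a $K$, of polynomial bit length, for which the last bound is at most $\varepsilon M\min_i\min\{h_i,\bar h_i\}$.

**The two cases.** In the first case, the component of site $i$ has at most $Mm_i+1+W\le(1+\varepsilon)Mm_i$ states. Since $A^{-1}\ge0$, we get $u\le(1+2\varepsilon)ZMh_i$ on that component.

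In the second case, $F^T\mathbf 1\ge ME^Tm$. Hence $u\ge(1-\varepsilon)ZM\bar h_i$ on cluster $i$, which has at least $Mm_i$ states.

Let $\alpha=M/w_{\rm tot}$ for the weighted objective, and $\alpha=(M/n)^{1/p}$ for the norm. In the first case the objective is at most
$$\tau=(1+\varepsilon)(1+2\varepsilon)\,\alpha ZM\,J(h).$$
In the second it is at least $(1-\varepsilon)\alpha ZM\,J(\bar h)\ge(1-4\varepsilon)\Gamma\tau$. □

### Extremal networks

The first network consists of two directed paths, running in opposite directions and joined by one-way rungs. Gluing the ends of each rung removes both the drift and the mismatch.

**Lemma 5.** *For $\kappa\ge1$, $0\le\varphi<90^\circ$ and $c<R(\kappa,\varphi)$, there is a $\varphi$-sectorial network with weights satisfying $w_{\max}/w_{\min}\le\kappa$ and gap $\Gamma>c$.*

*Proof.* By continuity we may decrease $s$ and $\theta$ to rational values. Let $U$ be the $N\times N$ shift matrix, with $U_{j,j+1}=1$, and put
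$$B=\frac{I-s^2U}{1-s^2},\qquad \tilde A=\begin{pmatrix}B&0\\-2sI&B^T\end{pmatrix}.$$
Let $d_j=s^{-2j}$, or $d_j=1$ if $s=0$. Put $\Delta=\operatorname{diag}(d,d)$ and $A=\Delta\tilde A\Delta$. We have
$$Bd\ge0,\qquad B^Td\ge(1+s^2)d\ge2sd,$$
so $A$ has nonnegative row and column sums.

We next check that $\tilde A$, and hence $A$, is $\varphi$-sectorial. This is clear for $s=0$, so let $s>0$. Write $z=(x,y)$ and extend $x,y$ by zero to $\mathbb Z$. By Parseval's identity, $z^*\tilde Az$ is the average over $\xi$ of
$$a|\hat x|^2+\bar a|\hat y|^2-2s\,\overline{\hat y}\,\hat x,\qquad a=\frac{1-s^2e^{i\xi}}{1-s^2}.$$
Since $\operatorname{Re}a\ge1>s$, the symmetric part of $\tilde A$ is positive definite. Let $\omega=s\pm i\cos\varphi$. Both $\operatorname{Re}(\omega a)$ and $\operatorname{Re}(\omega\bar a)$ are at least $(s-s^2)/(1-s^2)>0$. Their product is
$$s^2(\operatorname{Re}a)^2-(1-s^2)(\operatorname{Im}a)^2=s^2+\frac{s^4(1-\cos\xi)^2}{(1-s^2)^2}\ge s^2.$$
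The arithmetic–geometric mean inequality now gives $\operatorname{Re}(\omega z^*\tilde Az)\ge0$. The two choices of sign together are the sector inequality.

Up to a common normalization, define the masses and weights by
$$m=\big((1-\theta)d,\,(1+\theta)d\big),\qquad (w_im_i)_i=\big((1+\theta)d,\,(1-\theta)d\big).$$
Then $w_{\max}/w_{\min}=((1+\theta)/(1-\theta))^2\le\kappa$. We have $0\le B^{-1}\mathbf 1\le\mathbf 1$, and the lower left block of $\tilde A^{-1}$ is $2sB^{-T}B^{-1}$. Therefore
$$J(h)=2(1-\theta^2)\mathbf 1^TB^{-1}\mathbf 1+2s(1-\theta)^2\|B^{-1}\mathbf 1\|^2\le2N(1-\theta)(1+\theta+s-\theta s).$$

Take the blocks to be $\{j,N+j\}$. Summing either $m$ or $(w_im_i)_i$ over blocks gives $2d$. By Cauchy–Schwarz,
$$J(\bar h)=4\,\mathbf 1^T(B+B^T-2sI)^{-1}\mathbf 1\ge\frac{4N^2}{\mathbf 1^T(B+B^T-2sI)\mathbf 1}=\frac{2N^2}{(1-s)N+s^2/(1-s^2)}.$$
By (2), the resulting lower bound on $\Gamma$ tends to $R$ as $N\to\infty$. □

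The second network gives each of $N$ masses a private path to the sink. Gluing forces them to share one path.

**Lemma 6.** *For rational $1<p<\infty$ and $c<C_p$, there is a symmetric network whose $L^p$ gap exceeds $c$. For $0<c<1/4$, there are $\lambda>0$ and symmetric networks indexed by $N$, constructible in time polynomial in $N$, with*
$$r\le N^2,\qquad 1/m_{\min}=O(Ne^{\lambda N}),\qquad L^\infty\text{ gap at least }c\lambda N.$$

*Proof.* Choose rationals $\delta>0$ and $0<b\le a<1$ with $a^2=b^{1+1/p}$, where $1/\infty=0$. Such pairs $(a,b)$ exist arbitrarily close to $(1,1)$. Put $\rho=b/a^2=b^{-1/p}$.

The sites are $(j,i)$ for $1\le i\le j\le N$. Join $(j,i)$ to $(j,i-1)$ with conductance $a^{j+i}$, where every $(j,0)$ denotes the sink. Let $A$ be the Laplacian with the sink's row and column deleted. Before normalization, site $(j,j)$ has mass $b^j$, and the other sites of path $j$ have mass $\delta b^j/N$. Sites with the same index $i$ form a block.

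On a path leading to the sink, the time increases across an edge by the mass beyond that edge divided by its conductance. Path $j$ has total mass at most $(1+\delta)b^j$. Its split times are therefore at most
$$(1+\delta)b^j\sum_{i=1}^ja^{-j-i}\le\frac{(1+\delta)\rho^j}{1-a}.\tag{8}$$
The glued network is a single path. Since $b\le a$, the increase across its $i$-th edge is at least
$$\frac{\sum_{j=i}^Nb^j}{\sum_{j=i}^Na^{j+i}}\ge\rho^i\,\frac{1-a}{1-b}.$$
Hence
$$\bar h_{(j,j)}\ge\frac{1-a}{1-b}\sum_{i=1}^j\rho^i.\tag{9}$$

For $p<\infty$ we have $b^j\rho^{jp}=1$, so (8) and (9) give
$$\Gamma\ge\frac{(1-a)^2}{(1+\delta)^2(1-b)(1-b^{1/p})}\Big(\frac1N\sum_{j=1}^N(1-\rho^{-j})^p\Big)^{1/p}.$$
Let $N\to\infty$, and then $b\to1$ and $\delta\to0$. The bound tends to $p\big(\frac{p+1}{2p}\big)^2=C_p$.

For $p=\infty$ we have $b=a^2$ and $\rho=1$. Put $\lambda=2\ln(1/a)$. For fixed $a$ and $\delta$, the normalized masses satisfy $1/m_{\min}=O(Ne^{\lambda N})$, and
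$$\frac\Gamma{\lambda N}\ge\frac{1-a}{2(1+\delta)(1+a)\ln(1/a)}.$$
The right side tends to $1/4$ as $a\to1$ and $\delta\to0$. □

### Optimality of the factors

**Theorem 2.** *The following tasks are NP-hard, even when $\pi$ is uniform, there is one sink, and all equivalence constraints have the form $P_{ij}=P_{ji}$.*

*(a) For fixed $\kappa$, $\varphi$ and $1\le c<R(\kappa,\varphi)$: minimizing $f(\cdot,\mu)$ within a factor $c$, on instances with mismatch at most $\kappa$ whose absorbing feasible chains all lie in $\mathbb S_{\pi,\varphi}$.*

*(b) For fixed rational $1<p<\infty$ and $1\le c<C_p$: minimizing $f_p$ within a factor $c$, on instances whose feasible chains are symmetric.*

*(c) For fixed $0<c<1/4$: minimizing $f_\infty$ within a factor $c\ln n$ for all large $n$, on instances whose feasible chains are symmetric.*

*Moreover, in these three settings the objective is in general not $c$-convex, $c$-convex, and $(c\ln n)$-convex, respectively, even for midpoints.*

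*Proof.* For (a) and (b), fix a network with $\Gamma>c$ from Lemma 5 or Lemma 6. Apply Lemma 4 with $\varepsilon$ so small that $(1-4\varepsilon)\Gamma>c$. Evaluating the objective of a $c$-approximate solution then decides whether $H$ has a matching cut.

For (c), choose $c<c'<1/4$ and $\varepsilon$ with $(1-4\varepsilon)c'>(1+3\varepsilon)c$. Take the network of Lemma 6 for $c'$, with $N=\lceil\ln k/(\varepsilon\lambda)\rceil$. The instance of Lemma 4 has $n=O(N^3k^2e^{\lambda N})$, so the reduction takes polynomial time. For large $k$ we have $\ln n\le(1+3\varepsilon)\lambda N$. The factor $(1-4\varepsilon)\Gamma$ separating the two cases therefore exceeds $c\ln n$ by a constant ratio.

For the last assertion, let $H$ be the path $1$–$2$–$3$. Let $P'$ cut the edge $12$ of copy $H_3$ in every switch, and let $P''$ cut the edge $23$ instead. The proof of Lemma 4 bounds both objectives by $\tau$. At their midpoint all edges have weight at least $1/2$, so the same proof bounds the objective below by $(1-4\varepsilon)\Gamma\tau$. Use the networks above, letting $N\to\infty$ in case (c). □

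For symmetric chains the constraints $P_{ij}=P_{ji}$ are part of reversibility, so interval constraints alone cause the hardness. Since $R(\kappa,0)\to\infty$, reversible design with an unrestricted initial distribution has no constant-factor approximation unless P = NP.

## Consequences for Local Search Methods

Consider a search over $\{0,1\}^d$ whose solutions are the sinks. Neighborhood restrictions and shared acceptance probabilities are linear constraints, so Theorem 1 applies. As for Ermon et al., the running time is polynomial in the number of configurations, which is exponential in $d$.

**Uniform initialization:** Let $\pi$ be the Boltzmann distribution at temperature $T$ on the non-solutions, and let $\Delta E$ be the range of their energies. The uniform start has mismatch $\kappa=e^{\Delta E/T}$. The best feasible $\pi$-reversible search rule can therefore be approximated within a factor arbitrarily close to
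$$R(\kappa,0)=\cosh^2\frac{\Delta E}{4T}.$$

**Adversarial initialization:** For the same $\pi$ we have $\ell\le d\ln2+\Delta E/T$. Among reversible rules, the expected runtime from the worst starting configuration can be minimized within a factor $\ell/4+O(\log(\ell+2))$.

**Second moment of the runtime:** Let $\sigma$ be the absorption time of a $\pi$-reversible chain started from $\pi$. Then
$$\mathrm E[\sigma(\sigma+1)]=2\pi^T(I-Q)^{-2}\mathbf 1=2f_2(P)^2.$$
The mean of $\sigma$ can be minimized to any accuracy, whereas the approximation threshold for $\mathrm E[\sigma(\sigma+1)]$ is $C_2^2=81/64$, unless P = NP.

## Conclusion

We determined how well an absorbing chain can be designed in polynomial time when the initial distribution has bounded mismatch and the chains have bounded sector angle. For reversible chains we also found the thresholds for $L^p$ norms over starting states and, in the symmetric case, the leading constant for the worst starting state. In each setting the threshold equals the factor by which the objective fails to be convex, and gluing states realizes that factor in the limit. The thresholds for $f_p$ with $p>1$ over irreversible chains remain open.
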